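# Wide and deep spurious minima in non-orthogonal joint diagonalization and their consequences for trust region methods in blind source separation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-orthogonal joint diagonalization; Trust region method; Blind source separation; Spurious minimum; Weighing matrix

## Abstract

We ask whether large trust regions, hybrid steps or nonmonotone acceptance rules can guarantee that joint diagonalization separates the sources. For infinitely many $N$, we construct noise-free problems with $N$ sources, orthogonal mixing and uniformly separated source profiles, in which a non-separating matrix minimizes the cost over a whole Frobenius ball of radius $N^{\alpha}$. Here $\alpha>0$ is a small absolute constant. Every path from this matrix to a separating one must climb by at least a constant times $N^{2\alpha}/\log N$. The result holds for the least-squares cost with normalized diagonal targets, the off-diagonal cost with unit rows, and Pham's weighted log-likelihood cost. For the first two, $O(\log^7N)$ matrices suffice. Consequently, a method started near this matrix never separates the sources if its steps have length at most $N^\alpha/2$ and its cost never exceeds the initial value by more than $N^\alpha$.

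## 1. Introduction

Many methods of blind source separation (BSS) rest on the joint diagonalization (JD) of covariance or cumulant matrices. Orthogonal methods whiten the observations and then search over rotations [2]. Non-orthogonal methods dispense with whitening, and exclude trivial solutions through a normalization or a determinant term [3–5].

Zeng and Feng [1] treat non-orthogonal JD by a hybrid trust region method, which takes a quasi-Newton step whenever a trial step is rejected. They present it as an improvement on gradient and nonmonotone trust region methods, and report global convergence with fast local rates. Fast local rates for trust region methods are now known even at non-isolated minima, under a Polyak–Łojasiewicz condition [7]. Global convergence, however, usually means convergence to stationary points, whereas BSS requires a separating matrix.

There are reasons to hope that this gap is harmless for exact data. The exact problem can be solved through a generalized eigenproblem [11]. For orthogonal mixing and orthonormal source profiles, the off-diagonal cost has no spurious local minimum, either on matrices with unit rows [8] or on the orthogonal group [9]. Stagnation of Jacobi-like methods was discussed in [10], but stagnation, or even a strict local minimum, is only a local obstacle. One might expect to remove it by enlarging the trust region, updating several rows together, or allowing a modest increase of the cost.

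We prove that these remedies fail in the worst case. The width and depth of a spurious minimum can grow as a power of the number of sources, while the problem stays exact and uniformly identifiable.

The construction starts from the signed hypercube matrix used by Huang [12]. Signed quotients of the hypercube by codes appear in [13], and Fourier analysis on quotients by codes and permutation groups appears in [14]. We use a twisted quotient that makes the signed matrix rigid. The main step is a rigidity inequality that remains valid when many rows are changed completely.

Section 2 states the problem and the main theorem. Section 3 proves the rigidity inequality, and Section 4 applies it to the three costs. Section 5 draws the consequences for algorithms, and Section 6 concludes. The two constructions are given in the appendices.

## 2. Joint diagonalization problem and main result

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\operatorname{dist}$ for the corresponding distance, and $\|\cdot\|_{\rm op}$ for the spectral norm. An exact data set consists of real $N\times N$ matrices

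$$M_l=\tilde A D_l\tilde A^T,\qquad l=1,\dots,K,$$

with $\tilde A$ nonsingular and $D_l$ diagonal. The *profile* of source $a$ is $\theta_a=((D_l)_{aa})_{l\le K}$. A matrix $A$ is *separating* if $A\tilde A$ is a permutation matrix times a nonsingular diagonal matrix. The *modulus of uniqueness* [6] is the largest absolute cosine between the profiles of two distinct sources.

The cost of [1] is $\sum_l\|AM_lA^T-\Lambda_l\|^2$, with diagonal $\Lambda_l$. It vanishes at $A=0$, $\Lambda_l=0$, so a normalization is needed. We consider

$$F_1(A)=\min_{\sum_l\Lambda_l^2=I}\ \sum_l\|AM_lA^T-\Lambda_l\|^2, \tag{1}$$

$$F_2(A)=\sum_l\|\operatorname{Off}(AM_lA^T)\|^2, \tag{2}$$

$$F_3(A)=\sum_l\beta_l\left[\log\det\operatorname{Diag}(AM_lA^T)-\log\det(AM_lA^T)\right]. \tag{3}$$

The domain of $F_1$ is all of $\mathbb R^{N\times N}$. The domain of $F_2$ consists of the matrices with unit rows [3], and contains the orthogonal group. Pham's cost $F_3$ [4] requires positive definite $M_l$ and positive weights $\beta_l$ with sum one. It is invariant under row scaling, so we take its domain to be the nonsingular matrices with unit rows. For $F_3$, cosines of profiles are computed with the weights $\beta_l$.

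**Lemma 1.** *If the profiles are nonzero and pairwise non-proportional, every zero of $F_1$ is separating.*

**Proof.** Put $C=A\tilde A$, so that $CD_lC^T=\Lambda_l$. If $C^Tx=0$, then every $\Lambda_lx$ vanishes, and hence $x=0$. Thus $C$ is nonsingular and $CD_l=\Lambda_lC^{-T}$. Whenever $C_{ia}\ne0$, the profile $\theta_a$ is therefore proportional to $((\Lambda_l)_{ii})_l$. So each row of $C$ has exactly one nonzero entry. ∎

All three costs are unchanged when $C=A\tilde A$ is replaced by $PCS$, where $P$ is a signed permutation matrix and $S$ is a diagonal sign matrix. We call these maps *symmetries*. The matrices equivalent to $A=I$ form the finite set $\mathcal T=\{P\tilde AS\tilde A^{-1}\}$.

**Theorem 1.** *There are absolute constants $c>0$ and $0<\alpha<1/4$, and infinitely many $N$, with the following property. For each $J\in\{F_1,F_2,F_3\}$ there is an exact data set, with $\tilde A$ orthogonal and modulus of uniqueness at most $1-c$, such that:*

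1. *Every row of $\tilde A$ has exactly $k=(1+o(1))\log_2N$ nonzero entries, all of the same modulus. Moreover, $J(I)\ge cN$ and $\min J=0$.*
2. *Every $A$ in the domain of $J$ with $\operatorname{dist}(A,\mathcal T)\le N^\alpha$ satisfies*
$$J(A)-J(I)\ \ge\ \frac{c}{\log N}\operatorname{dist}(A,\mathcal T)^2. \tag{4}$$
3. *Every $A$ in the domain with $\|A-I\|_{\rm op}\le1/2$ satisfies $J(A)-J(I)\le c^{-1}\|A-I\|^2$.*

*For $F_1$ and $F_2$ the data set is the same, $K=O(\log^7N)$, and all profiles have the same length, between $1/2$ and $1$. For $F_3$ the weights are part of the construction, $K\le N^2$, and all eigenvalues of all $M_l$ lie in $[1/2,3/2]$.*

## 3. A rigid mixing matrix based on a twisted hypercube

### 3.1. The graph and the profiles

We use a bipartite graph whose two sides are the *outputs* $i,j$ and the *sources* $a,b$. Let $d$ be the graph distance, and let $S_i$ be the set of neighbours of $i$. The operator $T$ averages a function over the neighbours of each vertex. For a unit vector $x$ indexed by the sources, put

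$$p(x)=(x_a^2)_a,\qquad \pi(x)=\sum_{d(a,b)\ge4}x_a^2x_b^2 .$$

Sums over $a,b$ run over ordered pairs.

**Lemma 2.** *Fix an integer $r\ge2$ and $\delta>0$. For every sufficiently large power of two $k$, there is a $k$-regular bipartite graph with $N=2^{k-o(k)}\le 2^k$ vertices on each side, and an orthogonal matrix $Q$ with entries $\pm k^{-1/2}$ on its edges and zero elsewhere, such that:*

*(a) Two distinct vertices have zero or two common neighbours. If $b\notin S_i$, at most three sources in $S_i$ are at distance two from $b$.*

*(b) For every unit vector $x$, some output $i$ satisfies $\sum_{a\notin S_i}x_a^2\le6(\pi(x)+\|p(x)\|^2)$.*

*(c) Every function $\phi$ on the edges, with mean $\bar\phi$, satisfies*
$$\sum_{\{e,e'\}}(\phi_e-\phi_{e'})^2\ge2^{r+2}\sum_e(\phi_e-\bar\phi)^2,$$
*where $\{e,e'\}$ runs over the pairs of opposite edges of 4-cycles.*

*(d) Every function $f$ on the vertices satisfies $\|Tf\|^2\le\delta^2\|f\|^2+e^{-\delta^2k/3}\|f\|_1^2$.*

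The proof is in Appendix A.

Call a symmetric matrix $\kappa$ on the sources *admissible* if

$$\kappa_{aa}=0,\qquad \kappa_{ab}=1\ \text{ if } d(a,b)=2,\qquad \tfrac74\le\kappa_{ab}\le11\ \text{ if } d(a,b)\ge4 .$$

**Lemma 3.** *For the graph constructed in Lemma 2 and large $k$, there are unit vectors $v_a$ in dimension $O(k^7)$ such that*
$$1-\langle v_a,v_b\rangle=\omega\kappa_{ab},\qquad \omega=0.1+O(1/k),$$
*with $\kappa$ admissible. The matrix $\kappa'_{ab}=(1-e^{-\omega\kappa_{ab}})/(1-e^{-\omega})$ is also admissible.*

The proof is in Appendix B.

### 3.2. The rigidity inequality

Let $q_i$ be the rows of $Q$, and let $\kappa$ be any admissible matrix. For a unit vector $x$, define

$$V(x)=\sum_{a,b}\kappa_{ab}x_a^2x_b^2,\qquad B(x)=\sum_{d(a,b)\ge4}(\kappa_{ab}-1)x_a^2x_b^2,$$

$$\mu_i(x)=\sum_{a\notin S_i}x_a^2,\qquad e_i(x)=\mu_i(x)+\|p(x)-p(q_i)\|^2 .$$

Put $V_0=V(q_i)=1-1/k$. Direct expansion gives

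$$V(x)-V_0=B(x)-\|p(x)\|^2+\frac1k=B(x)-\|p(x)-p(q_i)\|^2+\frac{2\mu_i(x)}k . \tag{5}$$

In Sections 3 and 4, the constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute. In particular, they do not depend on the parameters $\eta$ and $\varepsilon$ introduced below. Distinct sources in $S_i$ are at distance two, so

$$\tfrac34\pi(x)\le B(x)\le20\mu_i(x),\qquad |V(x)-V_0|\lesssim e_i(x)\le3 . \tag{6}$$

For $0<\eta\le1/4$, we apply Lemma 2 with

$$\delta=\eta^4,\qquad r=\lceil\log_2(1/\eta)\rceil,$$

and put $R=e^{\delta^2k/12}$. The meaning of "large $k$" may depend on $\eta$.

**Theorem 2.** *There is an absolute choice of $\eta$ for which the following holds for all large $k$. Let $O$ be an orthogonal matrix with rows $o_i$. Suppose that $\|O-Q\|\le R$ and that no symmetry brings $O$ closer to $Q$. Then*

$$\sum_i\big(V(o_i)-V_0\big)\ \gtrsim\ \sum_ie_i(o_i)+\frac{\|O-Q\|^2}k . \tag{7}$$

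The idea is that a row can lower $V$ by about one unit by concentrating on a single source. Orthogonality then forces about one unit of mass off the graph in other rows, which costs at least about $3/2$.

**Proof.** Write $X=O-Q=Y+Z$, where $Y$ is supported on the edges and $Z$ off the edges. Denote their rows by $y_j$ and $z_j$. Put

$$E=\|Z\|^2=\sum_j\mu_j(o_j),\qquad U=OQ^T,\qquad U_{ji}=\langle o_j,q_i\rangle .$$

Let $\rho(i)$ and $\rho(a)$ be the squared norms of row $i$ and column $a$ of $X$. By minimality under sign changes, each row and column of $O$ has nonnegative inner product with its counterpart in $Q$. Hence $0\le\rho\le2$. Also $\|\rho\|_1=2\|X\|^2$.

*Step 1: bounds on $\rho$.* For $j\ne i$ we have $U_{ji}=\langle y_j,q_i\rangle+\langle z_j,q_i\rangle$. By Lemma 2(a), the first inner product has at most two nonzero terms. Therefore

$$\sum_{j\ne i}\langle y_j,q_i\rangle^2\le\frac2k\sum_{a\in S_i}\sum_jY_{ja}^2\le2T\rho(i). \tag{8}$$

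Since $U_{ii}\ge0$,

$$\rho(i)=2(1-U_{ii})\le2\sum_{j\ne i}U_{ji}^2\le4\|Zq_i\|^2+8T\rho(i). \tag{9}$$

Here $\sum_i\|Zq_i\|^2=E$, and the analogous statements hold for columns. Multiplying by $\rho$ and summing over both sides of the graph gives $\|\rho\|^2\le16E+8\|\rho\|\|T\rho\|$. Thus

$$\|\rho\|^2\le32E+64\|T\rho\|^2 .$$

Put $E_*=E+\|X\|^2/k^2$. Lemma 2(d) and $\|X\|\le R$ give, for large $k$,

$$\|T\rho\|^2\le\delta^2\|\rho\|^2+4e^{-\delta^2k/6}\|X\|^2\le\delta^2(\|\rho\|^2+E_*).$$

As $\delta\le1/16$, we obtain

$$\|\rho\|^2\le43E_*,\qquad\|T\rho\|^2\le44\delta^2E_* . \tag{10}$$

*Step 2: changes on the edges.* Lemma 2(a) gives

$$\|YY^T\|^2\le\sum_i\rho(i)^2+2\sum_a\rho(a)^2\lesssim E_* .$$

Let $\|\cdot\|_{(4)}$ be the Schatten 4-norm. Hölder's inequality and $\|X\|_{\rm op}\le2$ yield

$$\|X\|_{(4)}^4=\langle XX^TX,Y+Z\rangle\le\|X\|_{(4)}^3\|Y\|_{(4)}+2\|X\|_{(4)}^2\|Z\|.$$

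It follows that $\|XX^T\|=\|X^TX\|\le\|YY^T\|+4\|Z\|\lesssim\sqrt{E_*}$. Orthogonality gives $QX^T+XQ^T=-XX^T$ and $Q^TX+X^TQ=-X^TX$. Hence

$$\|QY^T+YQ^T\|^2+\|Q^TY+Y^TQ\|^2\lesssim E_* . \tag{11}$$

Write $Y_{ia}=Q_{ia}\phi_{ia}$ on the edges. For a 4-cycle $i,a,j,b$, put

$$t=\phi_{ia}-\phi_{jb},\qquad t'=\phi_{ja}-\phi_{ib}.$$

Since $Q$ is orthogonal, the $(i,j)$ entry of the first matrix in (11) is $\pm(t+t')/k$. The $(a,b)$ entry of the second is $\pm(t-t')/k$. Either pair of vertices determines the cycle. Lemma 2(c) therefore gives

$$\|Y-\bar\phi Q\|^2=\frac1k\sum_e(\phi_e-\bar\phi)^2\lesssim\eta kE_* .$$

The diagonal of $QY^T+YQ^T$ has mean $2\bar\phi$, so $\|\bar\phi Q\|^2\lesssim E_*$. Thus $\|X\|^2\lesssim\eta kE_*$, which implies $E_*\le2E$ for large $k$. We have proved

$$\|X\|^2\lesssim\eta kE,\qquad\|\rho\|^2\lesssim E,\qquad\|T\rho\|^2\lesssim\delta^2E . \tag{12}$$

Moreover,

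$$\|p(o_j)-p(q_j)\|^2=\sum_a(2Q_{ja}X_{ja}+X_{ja}^2)^2\le\frac{8\rho(j)}k+2\rho(j)^2 . \tag{13}$$

The right side of (7) is therefore $O(E)$. It remains to bound the left side below by a multiple of $E$.

*Step 3: rows that move little.* Let

$$\mathcal B=\{j:\rho(j)>\eta\},\qquad E_0=\sum_{j\notin\mathcal B}\mu_j(o_j).$$

If $j\notin\mathcal B$, then $\mu_j(o_j)\le\eta$ and $O_{ja}^2\le2/k+2\eta$ for all $a$. The second part of Lemma 2(a) gives

$$\pi(o_j)\ge2\mu_j(o_j)(1-7\eta-6/k).$$

By (9) and (12),

$$\sum_{j\notin\mathcal B}\rho(j)^2\le4\eta E+8\|\rho\|\|T\rho\|\lesssim\eta E .$$

Combining these bounds with (5), (6), (12) and (13), we obtain

$$\sum_{j\notin\mathcal B}(V(o_j)-V_0)\ge\tfrac32E_0-O(\eta E). \tag{14}$$

*Step 4: rows that move far.* We have $|\mathcal B|\lesssim E/\eta^2$ by (12), and also $|\mathcal B|\le R^2/\eta$. Let $\Pi$ be the orthogonal projector onto the span of $\{q_i:i\in\mathcal B\}$. Its diagonal entries are $h(a)=T\mathbf 1_{\mathcal B}(a)$. For large $k$, Lemma 2(d) gives $\|h\|^2\le2\delta^2|\mathcal B|$.

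For $j\in\mathcal B$, put

$$L_j=\|(I-\Pi)o_j\|^2,\qquad\nu_j=\sum_aO_{ja}^2h(a).$$

The numbers $\sum_{j\in\mathcal B}O_{ja}^2$ lie in $[0,1]$ and have sum $|\mathcal B|$. Hence

$$\sum_{j\in\mathcal B}\nu_j\le|\mathcal B|^{1/2}\|h\|\lesssim\eta^2E . \tag{15}$$

Since $U$ is orthogonal,

$$\sum_{j\in\mathcal B}L_j=\sum_{j\in\mathcal B,\ i\notin\mathcal B}U_{ji}^2=\sum_{j\notin\mathcal B,\ i\in\mathcal B}U_{ji}^2 .$$

In the last sum, split $U_{ji}$ as in Step 1. The squares of the terms $\langle z_j,q_i\rangle$ sum to at most $E_0$. By (8), those of the terms $\langle y_j,q_i\rangle$ sum to at most $2|\mathcal B|^{1/2}\|T\rho\|\lesssim\eta^3E$. The triangle inequality gives

$$\sum_{j\in\mathcal B}L_j\le E_0+O(\eta E). \tag{16}$$

Let $o_j^3$ be the entrywise cube of $o_j$. Column $a$ of $\Pi$ has norm $\sqrt{h(a)}$, so

$$\|p(o_j)\|^2=\langle o_j,o_j^3\rangle\le\sqrt{L_j}\,\|o_j^3\|+\sum_a|O_{ja}|^3\sqrt{h(a)}\le\|p(o_j)\|\big(\sqrt{L_j}+\sqrt{\nu_j}\big).$$

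By (15) and (16),

$$\sum_{j\in\mathcal B}\|p(o_j)\|^2\le E_0+O(\eta E). \tag{17}$$

Put $E_1=\sum_{j\in\mathcal B}\pi(o_j)$. Apply the first identity in (5) to the rows in $\mathcal B$, and add (14). This gives

$$\sum_j(V(o_j)-V_0)\ge\tfrac12E_0+\tfrac34E_1-O(\eta E). \tag{18}$$

*Step 5: comparison of $E_0+E_1$ with $E$.* Fix $j\in\mathcal B$, and put $u_j=\pi(o_j)+\|p(o_j)\|^2$. By Lemma 2(b), we can write $o_j=o'+o''$, where $o'$ is the restriction of $o_j$ to some $S_m$ and $\|o''\|^2\le6u_j$. If $m=j$, then $\mu_j(o_j)\le6u_j$.

Suppose that $m\ne j$. For $i\ne m$, Lemma 2(a) gives $\langle o',q_i\rangle^2\le\frac2k\sum_{a\in S_i}O_{ja}^2$. Therefore

$$1-U_{jm}^2\le L_j+\sum_{i\in\mathcal B,\ i\ne m}\langle o'+o'',q_i\rangle^2\le L_j+4\nu_j+12u_j .$$

Exchanging rows $j$ and $m$ of $O$, with any signs, cannot increase $\operatorname{tr}U$. Hence

$$|U_{jm}|\le U_{jj}+U_{mm}\le2\sqrt{1-U_{jm}^2},$$

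and so $1-U_{jm}^2\ge1/5$. Since $\mu_j(o_j)\le1$, both cases give

$$\mu_j(o_j)\le5(L_j+4\nu_j+12u_j).$$

Summing over $\mathcal B$ and using (15)–(17), we obtain $E\lesssim E_0+E_1+\eta E$. For a sufficiently small absolute $\eta$, this and (18) give $\sum_j(V(o_j)-V_0)\gtrsim E$. ∎

We fix this $\eta$ and now remove the orthogonality assumption. For a square matrix $C$, let $\Delta(C)$ be its distance from the orthogonal group. Let $\hat c_i$ be its normalized rows, with a zero row replaced by any unit vector. Put

$$\Sigma(C)=\sum_i(V(\hat c_i)-V_0),\qquad \mathcal E(C)=\sum_ie_i(\hat c_i).$$

**Lemma 4.** *There are absolute constants $c_1,c_2>0$ such that the following holds for large $k$. If $C$ is within distance $R/2$ of the symmetry orbit of $Q$, then, after a suitable symmetry is applied to $C$,*

$$\Sigma(C)\ge c_1\left(\mathcal E(C)+\frac{\|C-Q\|^2}k\right)-c_2\Delta(C)^2 . \tag{19}$$

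**Proof.** Let $O$ be an orthogonal matrix nearest to $C$. It is within distance $R$ of the orbit. Apply to both matrices a symmetry that brings $O$ closest to $Q$, so that Theorem 2 applies. Put $t_i=\|\hat c_i-o_i\|$. Normalization gives a nearest unit vector, so $\sum_it_i^2\le4\Delta(C)^2$.

The functions $\sqrt{\mu_i(x)}$, $\|p(x)-p(q_i)\|$ and $\sqrt{B(x)}$ are Lipschitz on the unit sphere with absolute constants. For the last one, this holds because it is a bounded seminorm of $xx^T$. By (5) and (6),

$$|V(\hat c_i)-V(o_i)|\lesssim t_i\sqrt{e_i(o_i)}+t_i^2,\qquad e_i(\hat c_i)\lesssim e_i(o_i)+t_i^2 .$$

Sum over $i$ and use (7). The arithmetic–geometric mean inequality absorbs the mixed terms. Finally, use $\|C-Q\|^2\le2\Delta(C)^2+2\|O-Q\|^2$. ∎

## 4. Proof of Theorem 1

Take $\tilde A=Q$ and $\alpha=\delta^2/12$, so that $N^\alpha\le R/2$ for large $k$. The map $A\mapsto C=AQ$ is an isometry. It preserves row norms and sends $\mathcal T$ to the orbit of $Q$. Put

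$$W=C^TC,\qquad\Omega=\|W-I\|=\|CC^T-I\|\ge\Delta(C).$$

Below, $0<\varepsilon\le1/2$ is a sufficiently small absolute constant.

### 4.1. The two least-squares costs

With $v_a$ from Lemma 3, take the profiles

$$\theta_a=\sigma\,(1,\varepsilon v_a),\qquad\sigma=\frac{(1+\varepsilon^2-\varepsilon^2\omega V_0)^{1/2}}{1+\varepsilon^2}\in[\tfrac12,1].$$

Then $K=O(k^7)$. The Gram matrix $G_{ab}=\langle\theta_a,\theta_b\rangle$ satisfies

$$G_{aa}=g:=1-\frac{\varepsilon^2\omega V_0}{1+\varepsilon^2},\qquad \frac{G_{ab}}g=1-\frac{\varepsilon^2\omega\kappa_{ab}}{1+\varepsilon^2},\qquad G_{ab}\ge\frac{\sigma^2}2 .$$

In particular, the modulus of uniqueness is bounded away from one.

Let $n_i$ be the squared norm of row $i$ of $C$, and let $w_i=\sum_a\hat c_{ia}^2\theta_a$. The choice of $\sigma$ gives

$$g^2-\|w_i\|^2=\sigma^2\varepsilon^2\omega\,(V(\hat c_i)-V_0). \tag{20}$$

We have $\sum_l\|CD_lC^T\|^2=\sum_{a,b}G_{ab}W_{ab}^2$. The $i$th diagonal entries of the matrices $CD_lC^T$ form the vector $n_iw_i$. Consequently

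$$F_1(A)=\sum_{a,b}G_{ab}W_{ab}^2-2\sum_in_i\|w_i\|+N,\qquad F_2(A)=\sum_{a,b}G_{ab}W_{ab}^2-\sum_i\|w_i\|^2 .$$

Thus $F_1(I)=N(1-g)$ and $F_2(I)=Ng(1-g)$. Both costs vanish at a suitable multiple of $Q^T$, which proves part 1.

Using $\operatorname{tr}W=\sum_in_i$, we also obtain

$$F_1(A)-F_1(I)=\sum_{a,b}G_{ab}(W-I)_{ab}^2+2\sum_in_i(g-\|w_i\|), \tag{21}$$

$$F_2(A)-F_2(I)=\sum_{a,b}G_{ab}(W-I)_{ab}^2+\sigma^2\varepsilon^2\omega\,\Sigma(C). \tag{22}$$

The first sum in each formula is at least $\sigma^2\Omega^2/2$. For small $\varepsilon$, (19) and (22) prove (4) for $F_2$.

For $F_1$, use (20) and the inequality $2(g-\|w_i\|)\ge(g^2-\|w_i\|^2)/g$. We have $\sum_i(n_i-1)^2\le\Omega^2$, and $\sum_i(V(\hat c_i)-V_0)^2\lesssim\mathcal E(C)$ by (6). Hence

$$F_1(A)-F_1(I)\ge\frac{\sigma^2}2\Omega^2+\frac{\sigma^2\varepsilon^2\omega}g\Big(\Sigma(C)-O\big(\Omega\sqrt{\mathcal E(C)}\big)\Big).$$

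The error term is at most $c_1\mathcal E(C)+O(\Omega^2)$. For small $\varepsilon$, (19) therefore proves (4) for $F_1$.

If $\|C-Q\|_{\rm op}\le1/2$, then $n_i\le9/4$ and $\Omega^2+\mathcal E(C)\lesssim\|C-Q\|^2$. Part 3 follows from (6) and (20)–(22).

### 4.2. The log-likelihood cost

In this subsection, $V$ and $\Sigma$ are formed with the admissible matrix $\kappa'$. Put $\omega'=1-e^{-\omega}$. Let $\zeta$ be a standard Gaussian vector, and let $\psi$ be an independent uniform angle. Define

$$\chi_a=\cos(\langle\zeta,v_a\rangle+\psi),\qquad m(x)=\sum_a\chi_ax_a^2 .$$

Then

$$\mathbb E\chi_a=0,\qquad\mathbb E\chi_a\chi_b=\tfrac12(1-\omega'\kappa'_{ab}). \tag{23}$$

Write $\log(1+\varepsilon t)=\varepsilon t-\varepsilon^2t^2/2+\varepsilon^3H(t)$. Since $H(0)=0$ and $H'(t)=t^2/(1+\varepsilon t)$,the functions $H,H',H''$ are $O(1)$ on $[-1,1]$. The variables $\chi_a$, $a\in S_i$, are exchangeable. Therefore

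$$\mathbb E\big[H'(m(q_i))\chi_a\big]\ \text{ does not depend on } a\in S_i . \tag{24}$$

Conditions (23) and (24) involve fewer than $N^2$ expectations of continuous functions on $[-1,1]^N$. By Carathéodory's theorem, a distribution with $K\le N^2$ atoms $\chi^{(l)}$ and weights $\beta_l$ has the same expectations. From now on, $\mathbb E$ refers to this distribution. Set

$$D_l=I+\varepsilon\operatorname{diag}(\chi^{(l)}).$$

The eigenvalues lie in $[1/2,3/2]$. By (23), the modulus of uniqueness is bounded away from one.

For $C$ with unit rows $\hat c_i$,

$$F_3(A)=\sum_i\mathbb E\log(1+\varepsilon m(\hat c_i))-\sum_a\mathbb E\log(1+\varepsilon\chi_a)-\log\det W .$$

By (23), $\mathbb E\,m(x)^2=(1-\omega'V(x))/2$. Hence $F_3(I)=N\varepsilon^2\omega'V_0/4+O(N\varepsilon^3)$. Also $F_3\ge0$ by Hadamard's inequality, and $F_3(Q^T)=0$. This proves part 1.

To control the remainder, fix $i$ and put $f=p(x)-p(q_i)$. The entries of $f$ sum to zero. By (24), the linear term in the expansion of $\mathbb EH(m(x))$ around $p(q_i)$ is $O(\mu_i(x))$. The Taylor remainder is bounded by a multiple of

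$$\mathbb E\langle\chi,f\rangle^2=\frac{\omega'}2\Big(\|f\|^2-\sum_{d(a,b)\ge4}(\kappa'_{ab}-1)f_af_b\Big)\lesssim e_i(x).$$

The last bound holds because every pair in the sum has a member outside $S_i$. Thus

$$F_3(A)-F_3(I)=-\log\det W+\frac{\varepsilon^2\omega'}4\Sigma(C)+O\big(\varepsilon^3\mathcal E(C)\big). \tag{25}$$

Let $s_i$ be the singular values of $C$. Since $\sum_is_i^2=N$,

$$-\log\det W=\sum_i(s_i^2-1-2\log s_i)\ge\sum_i(s_i-1)^2=\Delta(C)^2 .$$

For small $\varepsilon$, (19) and (25) prove (4). If all $s_i$ lie in $[1/2,3/2]$, then $-\log\det W\lesssim\Delta(C)^2$, which gives part 3. This completes the proof of Theorem 1. ∎

## 5. Application to trust region methods in BSS

In the data sets of Theorem 1, the customary starting point $A=I$ is a strict local minimizer with a positive definite Hessian on its domain. It therefore meets the nondegeneracy hypothesis used in the classical superlinear and quadratic convergence theorems. Nevertheless, each of its outputs is an equal mixture of $k$ sources.

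Every separating matrix has distance at least $\sqrt{N(1-1/k)}$ from $\mathcal T$. A continuous path in the domain from $I$ to such a matrix must pass through distance $N^\alpha$. By (4), its cost rises by at least $cN^{2\alpha}/\log N$. Discrete methods face the same obstacle.

**Corollary 1.** *Take any cost $J$ and its data set from Theorem 1, with $N$ sufficiently large. Let $A_0,A_1,\dots$ be any sequence in the domain such that*

$$\|A_0-I\|_{\rm op}\le\tfrac12,\qquad\|A_0-I\|\le N^{\alpha/2},$$

*and, for all $t$,*

$$\|A_{t+1}-A_t\|\le\tfrac12N^\alpha,\qquad J(A_t)\le J(A_0)+N^\alpha . \tag{26}$$

*Then $J(A_t)\ge cN$ for all $t$. For uncorrelated sources of equal power, at every iteration all but $\sqrt N$ outputs receive at most a fraction $2/k$ of their power from any one source.*

**Proof.** Part 3 of Theorem 1 gives $J(A_t)-J(I)=O(N^\alpha)$. By (4), whenever $\operatorname{dist}(A_t,\mathcal T)\le N^\alpha$ we have

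$$\operatorname{dist}(A_t,\mathcal T)^2=O(N^\alpha\log N)<N^{2\alpha}/4 .$$

The step bound makes this true for all $t$ by induction. Then (4) gives $J(A_t)\ge J(I)\ge cN$.

After a symmetry, at most $O(k^2N^\alpha\log N)\le\sqrt N$ rows of $A_tQ$ differ from the corresponding rows of $Q$ by more than $1/k$. In every other row, the share of one source is at most $(k^{-1/2}+k^{-1})^2/(1-k^{-1})^2\le2/k$. ∎

The corollary makes no assumption on how the steps are computed. From the stated starting points, it covers:

- hybrid trust region methods as in [1], applied to these costs, when their accepted steps satisfy (26);
- nonmonotone methods within the same bounds;
- an ideal method that minimizes the true cost globally over a ball of radius $N^\alpha/2$ at each iteration;
- for $F_2$ and $F_3$, any descent method that changes at most $N^{2\alpha}/16$ rows per iteration, including block Jacobi methods with globally optimal blocks.

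## 6. Conclusions

Exact, uniformly identifiable JD problems can have spurious minima whose width and depth grow polynomially with the number of sources. This holds for the three non-orthogonal costs (1)–(3) and, by restriction of (2), for the orthogonal off-diagonal cost. A general separation guarantee for these costs must therefore use further assumptions on the data, a suitable initialization, or steps or cost increases of polynomial size.

The result concerns the worst case. The exponent $\alpha$ is small and the dimensions required by the proof are very large. We make no claim about random initialization, determinant-normalized off-diagonal costs, or direct fitting of the mixing matrix.

## Appendix A. Proof of Lemma 2

Let $k=2^s$. Identify the vertices of the $k$-dimensional hypercube with the functions $x:\mathbb F_2^s\to\mathbb F_2$. Let $\mathcal R_r$ be the Reed–Muller code of polynomials of degree at most $r$. Its minimum weight is $k2^{-r}$, the minimum weight of its dual is $2^{r+1}$, and $|\mathcal R_r|=2^{o(k)}$ for fixed $r$ [15]. Write $(\tau_hx)(u)=x(u+h)$.

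**The quotient graph.** Index the variables $u_j$ by $j\in\mathbb Z/s\mathbb Z$. Put

$$I_j=\{j+2^e-1:0\le e\le r\},\qquad m_j=\prod_{t\in I_j}u_t .$$

For $s>2^{r+1}$, the nonzero differences $2^e-2^{e'}$ are distinct modulo $s$. Thus distinct sets $I_j$ share at most one element. Note also that $j\in I_j$.

Let $\Gamma$ consist of the maps

$$x\mapsto\tau_hx+f,\qquad h\in\mathbb F_2^s,\quad f\in\sum_jh_jm_j+\mathcal R_r .$$

Translation does not change the part of degree $r+1$, so $\Gamma$ is a group of order $k|\mathcal R_r|=2^{o(k)}$. It preserves Hamming distance and parity, and acts transitively on the edge directions.

Every nonidentity element moves every vertex by at least $k2^{-r-1}$. For $h=0$, this follows from the minimum weight of $\mathcal R_r$. For $h\ne0$, the square of the element is addition of $f+\tau_hf\in\mathcal R_r$. The degree-$r$ part of this polynomial is

$$\sum_j\sum_{t\in I_j}h_jh_t\,\frac{m_j}{u_t}.$$

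The monomials here are distinct because $r\ge2$. A term with $t=j$ and $h_j=1$ survives. So the square moves every vertex by at least $k2^{-r}$, and the triangle inequality proves the claim.

Our graph is the quotient of the hypercube by $\Gamma$. Odd orbits are outputs and even orbits are sources, so $N=2^{k-1}/|\Gamma|$. For large $k$, balls of any fixed radius are copies of hypercube balls. This proves (a).

**The matrix $Q$.** Take the real Clifford algebra with anticommuting generators $\xi_u$, $u\in\mathbb F_2^s$, satisfying $\xi_u^2=1$. Declare its monomials, indexed by the hypercube vertices, to be orthonormal. Left multiplication $\mathcal D$ by $k^{-1/2}\sum_u\xi_u$ is symmetric and has square $I$. Its entries are $\pm k^{-1/2}$ on the hypercube edges and zero elsewhere. It commutes with all right multiplications and with the automorphisms $\tau_h:\xi_u\mapsto\xi_{u+h}$. We now choose signs so that $\Gamma$ acts through these operations.

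Let $\mathcal F\subset\mathbb F_2^s$ be a subcube with at least three free coordinates. Let $\xi_{\mathcal F}$ be the product of its generators in lexicographic order. Flipping a free coordinate, or exchanging two, is an even permutation of $\mathcal F$. Hence $\xi_{\mathcal F}$ is independent of the order of the coordinates, and $\tau_h\xi_{\mathcal F}=\xi_{\mathcal F+h}$. Moreover, $\xi_{\mathcal F}^2=1$, and the elements of disjoint subcubes commute. If $\mathcal F$ is halved into two such subcubes, $\xi_{\mathcal F}$ is the product of their elements.

Suppose that $f$ depends on a set of at most $s-3$ variables. Fixing these variables partitions the support of $f$ into subcubes. Let $\ell_0(f)$ be the product of their elements $\xi_{\mathcal F}$. By the preceding paragraph, $\ell_0$ is well defined and commutes with translations. It also satisfies $\ell_0(f+f')=\ell_0(f)\ell_0(f')$ whenever $f$ and $f'$ together depend on at most $s-3$ variables.

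For $s\ge2r+5$, the values of $\ell_0$ on monomials of degree at most $r+1$ are therefore commuting involutions. They extend to a homomorphism $\ell$ on $\mathcal R_{r+1}$, with $\ell(f)=\pm\prod_{f(u)=1}\xi_u$. On translates of these monomials, $\ell$ agrees with $\ell_0$. Hence $\tau_h\ell(f)=\ell(\tau_hf)$ for all $f\in\mathcal R_{r+1}$.

It follows that $y\mapsto\tau_h(y)\ell(f)$ is an action of $\Gamma$ by signed permutations that commutes with $\mathcal D$. The action on vertices is free. So the invariant subspace has an orthonormal basis of normalized signed orbit sums, one for each orbit. Let $Q$ be the matrix of $\mathcal D$ from the even to the odd invariant subspace. It is orthogonal. Its entries are as claimed because the neighbours of a vertex lie in distinct orbits.

**Proof of (b).** Regard $p=p(x)$ as a probability distribution. Put $u=\pi(x)+\|p\|^2$, and assume $u<1/6$, since otherwise there is nothing to prove. Three independent samples are pairwise at distance two with probability at least $1-3u$. So there are $a,b$ at distance two such that the sources at distance two from both have mass at least $1-3u$.

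In local hypercube coordinates, write $a=\varnothing$ and $b=\{1,2\}$. These sources then form the families $\{1,t\}$ and $\{2,t\}$, $t\ge3$. Each family lies in one $S_i$. Let their masses be $m\ge m'$, so that $m\ge1/4$. Members of different families are at distance four unless they have the same $t$. Hence $2mm'\le\pi(x)+\|p\|^2=u$. This gives $m'\le2u$ and $m\ge1-5u$.

**Proof of (c).** Lift $\phi$ to the hypercube. Let $\phi_u(x)$ be its value on the edge at $x$ in direction $u$. Each $\phi_u$ is invariant under addition of $\mathcal R_r$, so its nonzero Fourier frequencies have weight at least $2^{r+1}$. By transitivity on directions, each $\phi_u$ has mean $\bar\phi$. Let $x^{v}$ be the neighbour of $x$ in direction $v$. Parseval's identity gives

$$\sum_{x,v}\big(\phi_u(x)-\phi_u(x^v)\big)^2\ge4\cdot2^{r+1}\sum_x\big(\phi_u(x)-\bar\phi\big)^2 .$$

On summing over $u$, each opposite pair is counted four times on the left, and each edge twice on the right. Dividing by $4|\Gamma|$ proves (c).

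**Proof of (d).** On the hypercube, $T$ has eigenvalue $1-2w/k$ at frequencies of weight $w$. By Hoeffding's inequality, at most $2^{k+1}e^{-\delta^2k/2}$ eigenvalues exceed $\delta$ in modulus. Each orthonormal Fourier coefficient of the lift of $f$ has square at most $2^{-k}|\Gamma|^2\|f\|_1^2$. Therefore

$$\|Tf\|^2\le\delta^2\|f\|^2+2|\Gamma|e^{-\delta^2k/2}\|f\|_1^2 .$$

Since $|\Gamma|=2^{o(k)}$, this proves (d). ∎

## Appendix B. Proof of Lemma 3

Put $\lambda=\sqrt{0.9}$. The hypercube kernel $\lambda^{d(x,y)}$ is positive definite, being a tensor power of a positive definite $2\times2$ matrix. For representatives $x,y$ of sources $a,b$, the kernel

$$G^0_{ab}=\sum_{\gamma\in\Gamma}\lambda^{d(x,\gamma y)}$$

is therefore positive semidefinite. A nearest translate contributes $\lambda^{d(a,b)}$. All other translates are at distance at least $k2^{-r-2}$ from $x$. So $|G^0_{ab}-\lambda^{d(a,b)}|\le k^{-3}$ for large $k$.

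By the Johnson–Lindenstrauss lemma [16], any $N$ vectors of norm at most two can be replaced by vectors in dimension $O(t^{-2}\log N)$, changing all inner products by at most $t$. Taking $t=k^{-3}$, we obtain vectors $v'_a$ in dimension $O(k^7)$ with

$$|\langle v'_a,v'_b\rangle-\lambda^{d(a,b)}|\le2k^{-3}.$$

We next make the inner products at distance two exact. Colour the pairs $\{a,b\}$ at distance two so that distinct pairs of the same colour are at distance at least four from each other. A greedy colouring uses $O(k^4)$ colours. Add one coordinate for each colour.

For a pair $\{a,b\}$, put $t_{ab}=0.9-\langle v'_a,v'_b\rangle$. In the coordinate of its colour, give its members the values $\sqrt{|t_{ab}|}$ and $\operatorname{sgn}(t_{ab})\sqrt{|t_{ab}|}$. All unassigned values are zero. Every inner product at distance two is now exactly $0.9$, and each squared norm has increased by at most $1/k$.

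Now colour the sources with $O(k^2)$ colours so that sources at distance two differ. Add one further coordinate for each colour, and use it to raise the squared norm of each source of that colour to exactly $1+2/k$. The inner products at distance two are unaffected. The two corrections together change every other inner product by $O(1/k)$.

Normalize the vectors to obtain $v_a$. At distance two, $1-\langle v_a,v_b\rangle$ has a common value $\omega=0.1+O(1/k)$. At distance at least four, it lies between $0.19-O(1/k)$ and $1+O(1/k)$. For these pairs,

$$1.9-o(1)\le\kappa_{ab}\le10+o(1),\qquad\frac{1-e^{-0.19}}{1-e^{-0.1}}-o(1)\le\kappa'_{ab}\le\kappa_{ab}.$$

The fraction exceeds $1.8$, so both matrices are admissible for large $k$. ∎

## References

[1] T.J. Zeng, Q.Y. Feng, Non-orthogonal joint diagonalization algorithm based on hybrid trust region method and its application to blind source separation, Neurocomputing 133 (2014) 280–294.

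[2] J.-F. Cardoso, A. Souloumiac, Jacobi angles for simultaneous diagonalization, SIAM J. Matrix Anal. Appl. 17 (1996) 161–164.

[3] P.-A. Absil, K.A. Gallivan, Joint diagonalization on the oblique manifold for independent component analysis, in: Proc. ICASSP, 2006.

[4] D.T. Pham, Joint approximate diagonalization of positive definite Hermitian matrices, SIAM J. Matrix Anal. Appl. 22 (2001) 1136–1152.

[5] X.-L. Li, X.-D. Zhang, Nonorthogonal joint diagonalization free of degenerate solution, IEEE Trans. Signal Process. 55 (2007) 1803–1814.

[6] B. Afsari, Sensitivity analysis for the problem of matrix joint diagonalization, SIAM J. Matrix Anal. Appl. 30 (2008) 1148–1171.

[7] Q. Rebjock, N. Boumal, Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404.

[8] R. Ge, F. Huang, C. Jin, Y. Yuan, Escaping from saddle points: online stochastic gradient for tensor decomposition, in: Proc. COLT, 2015.

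[9] D. Jin, Local maxima of the entrywise $\ell_4$ norm on the orthogonal group, arXiv:2607.12431.

[10] A. Bunse-Gerstner, R. Byers, V. Mehrmann, Numerical methods for simultaneous diagonalization, SIAM J. Matrix Anal. Appl. 14 (1993) 927–949.

[11] H. He, D. Kressner, A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence, arXiv:2402.16557.

[12] H. Huang, Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture, Ann. of Math. 190 (2019) 949–955.

[13] C.F. Doran, M.G. Faux, S.J. Gates Jr., T. Hübsch, K.M. Iga, G.D. Landweber, R.L. Miller, Codes and supersymmetry in one dimension, Adv. Theor. Math. Phys. 15 (2011) 1909–1970.

[14] S. Khot, A. Naor, Nonembeddability theorems via Fourier analysis, Math. Ann. 334 (2006) 821–852.

[15] F.J. MacWilliams, N.J.A. Sloane, The Theory of Error-Correcting Codes, North-Holland, 1977, Chapter 13.

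[16] W.B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984) 189–206.
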